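# How Much Is the Target Distribution Worth? The Exact Minimax Cost of Choosing a Transform from the Marginal

Claude

*Autonomous unpublished manuscript*

## Abstract

A transform for a regression target is often picked by inspecting the targets alone. For an idealized learner, it was recently shown that no such rule is asymptotically optimal on every joint law. We determine how much the best rule loses, allowing it to randomize and to know the size $\delta$ of the learning error. Suppose that this error is Gaussian and that the conditional mean has density at most $M$. The optimal competitive ratio then tends to $M^2(b-a)^2$ if the error scales with the range of the transformed target, and to $\frac{4\pi^2}{3}M^2\operatorname{Var}Y$ if it scales with its standard deviation. Here $[a,b]$ is the range of $Y$. The identity attains both limits. We also bound the conditional noise by $\sigma$ and find two thresholds. An asymptotically optimal rule exists if and only if $\sigma=o(\delta)$. At $\sigma\asymp\sqrt\delta$ the minimax rule passes from companding to the identity, and we obtain the exact ratio throughout this transition. For every law of the learning error, finitely many fixed joint laws force every rule to lose an arbitrarily large factor.

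## 1 Introduction

Skewed regression targets are commonly passed through a monotone map before training, and predictions are passed back through its inverse. The map is usually chosen from a histogram of the targets. Two effects govern the resulting error. A steep transform gives fine *resolution* (Bennett, 1948; Panter & Dite, 1951), while a curved one creates *retransformation bias* (Duan, 1983).

Anonymous (2027) combined these effects in a small-noise expansion for an idealized learner and proved an impossibility theorem (their Theorem 3). For each positive $C^1$ target density, apart from the uniform density under one of their two error models, there are two joint laws on which no rule is simultaneously asymptotically optimal. Their rules are deterministic and cannot depend on the learning error. The theorem does not say whether the unavoidable loss is one percent or a factor of a thousand. Nor does it say how predictable the target must be for the obstruction to disappear.

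We answer both questions in the same model, for rules that may randomize and adapt to the learning error. Theorem 1 gives the exact limiting minimax ratio for Gaussian learning error, together with a necessary and sufficient condition on the noise level for that ratio to be one. Theorem 2 covers every error law of the original model and every continuous positive target density. It replaces failure of optimality by failure of any constant-factor guarantee.

These results cannot be read off the small-noise expansion, which holds for one fixed transform at a time. The best transform for a given joint law may oscillate on a scale that shrinks with the learning error. We construct laws on which such oscillations achieve the largest gain that information theory permits. We then prove that a rule which sees only the marginal gains nothing from oscillating.

## 2 Related Work

**Impossibility for target transforms.** The closest work is Anonymous (2027). We take from it the learner, the two error models, the two-term objective, and the idea of exposing curvature with conditional laws supported on a pair of points. Zhao et al. (2026, Theorem 1) prove that direct inversion is unbiased for all conditional laws only if the inverse transform is affine. Both impossibility results are qualitative. The noiseless prediction is a quasi-arithmetic mean, and Pasteczka (2016) estimates uniform distances between such means through $h''/h'$. Our Lemma 3 is a mean-square statement in a similar spirit.

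**Minimax companding.** Poor (1985) and Adler, Tang & Polyanskiy (2022) design companders for an uncertain source density. The latter show that the identity minimizes worst-case squared distortion on a cube. In our problem the target density is known exactly. The uncertainty is in its coupling with the covariates, and performance is compared with the best transform for that coupling.

**Tools.** Lemma 1 localizes the classical comparison between rate–distortion and channel capacity (Shannon, 1959; Goblick, 1965). The constant $3/(4\pi^2)$ comes from an inequality of Moriguti (1952); see also Bobkov, Marsiglietti & Melbourne (2020). Averaging over instances to handle randomized rules is the principle of Yao (1977). Lemmas 3 and 4 follow the usual compactness and lower-semicontinuity pattern of $\Gamma$-convergence.

## 3 The Exact Competitive Ratio

**Setup.** After an affine change of units, $Y$ has a continuous positive density $q$ on $[0,1]$. The covariates $X$ are arbitrary. Write $\mu=\mathbb E[Y\mid X]$, $v=\operatorname{Var}(Y\mid X)$ and $m_h=\mathbb E[h(Y)\mid X]$. Let $\mathcal H$ be the set of increasing $C^3$ bijections of $\mathbb R$ with $\inf h'>0$ and bounded $h''$, $h'''$. Put $\kappa_h=h''/h'$.

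**Definition 1 (Idealized learner; Anonymous, 2027).** *With transform $h\in\mathcal H$ and error level $\delta>0$, the prediction is*
$$\hat y=h^{-1}\big(m_h+\delta N(h)Z\big).$$
*The variable $Z$ is independent of $(X,Y)$ and has a fixed law with mean $0$, variance $1$ and finite sixth moment. The scale $N(h)$ is set by one of two assumptions.*

**Assumption A1 (Range scaling).** $N(h)=h(1)-h(0)$.

**Assumption A2 (Variance scaling).** $N(h)=\sqrt{\operatorname{Var}h(Y)}$.

In the notation of Anonymous (2027), $\delta=\sqrt r/2$ under A1 and $\delta=\tau$ under A2. All results below hold under either assumption.

The excess risk on a joint law $P$ and its oracle value are
$$R_\delta(h,P)=\mathbb E(\hat y-\mu)^2,\qquad R^*_\delta(P)=\inf_{h\in\mathcal H}R_\delta(h,P).$$
The identity has risk $\delta^2N(\mathrm{id})^2\le\delta^2$ on every law.

**Definition 2 (Rules and competitive ratio).** *For $\max q<M<\infty$ and $\sigma\in[0,1]$, let $\mathcal P(M,\sigma)$ consist of the joint laws with target density $q$ for which $|Y-\mu|\le\sigma$ almost surely and $\mu$ has a density bounded by $M$. A rule $\Phi$ is a probability distribution on $\mathcal H$ that may depend on $q,\delta,M,\sigma$ and the law of $Z$. Its risk is $R_\delta(\Phi,P)=\mathbb E_{h\sim\Phi}R_\delta(h,P)$. Set*
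$$\mathcal C_\delta(M,\sigma)=\inf_\Phi\ \sup_{P\in\mathcal P(M,\sigma)}\frac{R_\delta(\Phi,P)}{R_\delta^*(P)},$$
*where a ratio with zero denominator is $+\infty$.*

Taking $\sigma=1$ leaves the conditional noise unrestricted. For $0\le\theta<\infty$ define
$$F_\theta[h]=\frac{\theta^2}{4}\int_0^1 q\,\kappa_h^2+N(h)^2\int_0^1\frac{q}{h'^2},\qquad V(\theta)=\inf_{h\in\mathcal H}F_\theta[h],$$
and let $V(\infty)=N(\mathrm{id})^2$. The first term of $F_\theta$ is bias and the second is resolution. Finally, let $\gamma=1$ under A1 and $\gamma=3/(4\pi^2)$ under A2.

**Theorem 1 (Exact minimax ratio).** *Fix $M>\max q$. Let $\delta_n\to0$ and $\sigma_n\in[0,1]$, and write $\mathcal C_n=\mathcal C_{\delta_n}(M,\sigma_n)$.*

*(i) For Gaussian $Z$, $\mathcal C_n\to1$ if and only if $\sigma_n/\delta_n\to0$.*

*(ii) For Gaussian $Z$, if $\sigma_n/\delta_n\to\infty$ and $\sigma_n^2/\delta_n\to\theta\in[0,\infty]$, then*
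$$\mathcal C_n\longrightarrow \frac{M^2\,V(\theta)}{\gamma}.$$
*When $\theta=\infty$, the identity attains this limit.*

*(iii) For every $Z$ in Definition 1, if $\sigma_n^2/\delta_n\to\theta\in(0,\infty]$, then $\liminf\mathcal C_n\ge M^2V(\theta)/\gamma$.*

Under A1, Hölder's inequality gives $V(0)=(\int q^{1/3})^3$, corresponding to the cube-root law $h'\propto q^{1/3}$. The Gaussian limits are therefore as follows.

| Conditional noise | Asymptotically minimax choice | Ratio, A1 | Ratio, A2 |
|---|---|---|---|
| $\sigma\ll\delta$ | near-minimizer of $F_0$ | $1$ | $1$ |
| $\delta\ll\sigma\ll\sqrt\delta$ | near-minimizer of $F_0$ | $M^2(\int q^{1/3})^3$ | $\frac{4\pi^2}3M^2V(0)$ |
| $\sigma^2\sim\theta\delta$ | near-minimizer of $F_\theta$ | $M^2V(\theta)$ | $\frac{4\pi^2}3M^2V(\theta)$ |
| $\sigma\gg\sqrt\delta$ | identity | $M^2$ | $\frac{4\pi^2}3M^2\operatorname{Var}Y$ |

On a general interval $[a,b]$, the last row reads $M^2(b-a)^2$ and $\frac{4\pi^2}3M^2\operatorname{Var}Y$.

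The second row shows an obstruction distinct from retransformation bias. There the bias of every fixed smooth transform is negligible, and yet no rule is optimal. Noise larger than $\delta$ already lets the marginal hide fine structure in the distribution of $\mu$.

## 4 No Constant Factor, Even on Fixed Laws

The worst law in Theorem 1 may vary with $\delta$. The next result uses laws chosen once and for all.

**Theorem 2 (Quantitative impossibility).** *Let $Z$ be any error in Definition 1, and let $M>\max q$, $\sigma\in(0,1]$ and $\varepsilon>0$. There are a finite set $\mathcal F\subset\mathcal P(M,\sigma)$ and $\delta_0>0$ such that, for every $\delta\le\delta_0$ and every rule $\Phi$,*
$$\max_{P\in\mathcal F}\frac{R_\delta(\Phi,P)}{R^*_\delta(P)}\ge\frac{M^2V(\infty)}{\gamma}-\varepsilon .$$

Since $\mathcal F$ is finite, any family of rules $(\Phi_\delta)$ suffers this ratio on one fixed law along a sequence $\delta\to0$. The constant cannot be improved for Gaussian $Z$, by Theorem 1, and it grows without bound with $M$.

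For comparison, the two laws of Anonymous (2027) certify the factor $V(\infty)/V(0)$ against deterministic rules that ignore $\delta$. That factor equals one for uniform $q$ under A1. Ours is always strictly larger, because $V(0)\ge\gamma/(\max q)^2$ by equation (1) below. Theorem 2 thus implies their impossibility of an asymptotically optimal rule and removes its exceptional case.

**Corollary 1 (Exact minimax regret).** *For every $Z$ in Definition 1, with the supremum taken over all joint laws with target density $q$,*
$$\inf_\Phi\sup_P\big[R_\delta(\Phi,P)-R_\delta^*(P)\big]=(1+o(1))\,\delta^2N(\mathrm{id})^2\qquad(\delta\to0).$$

The minimax regret is asymptotically the entire excess risk of training on raw targets.

*Proof sketch.* We place $\mu$ on a comb of short intervals, at density nearly $M$, and spread $Y$ around it so that the marginal is exactly $q$. A staircase transform that rises almost only on the teeth has zero retransformation bias on this law and risk about $\gamma\delta^2/M^2$. For Gaussian $Z$, an entropy bound shows that no law in the class permits less.

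A rule does not know the phase of the comb, so it faces the mixture over phases. Two additional laws force any competitive transform to lie within $O(\delta)$ of a function with square-integrable curvature. An area identity for inverse functions then shows that the remaining oscillations cannot lower the risk on the mixture below $V(\theta)\delta^2$. Appendix A gives the full proofs.

## 5 Discussion

**Why the law of the error matters.** Take A1, uniform $q$, $Y=X$ and $Z=\pm1$. Split $[0,1]$ into $k$ equal cells, where $k$ is the largest integer with $k+1<1/\delta$. Let $h$ approximate a staircase that rises by $1/(k+1)$ at each cell endpoint. In the limit the prediction is an endpoint of the cell containing $Y$, so the risk approaches $1/(3k^2)\sim\delta^2/3$, although $V(0)=1$. Minimizing the expansion and minimizing the exact risk can therefore give different leading constants. Our Gaussian oracle bound does not extend to all $Z$.

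**Scope.** We do not determine the exact ratio for non-Gaussian $Z$. When $\sigma\asymp\delta$, we prove only that the ratio stays away from one. All statements concern Definition 1. A trained model may not keep the same error level under the oscillating transforms that the oracle uses, and we make no empirical claim.

## 6 Conclusion

Under Gaussian learning error, the target distribution suffices to choose a transform precisely when the conditional noise is negligible against that error. It can still guide the minimax choice up to noise of order $\sqrt\delta$. Beyond that level, no rule has a better limiting worst-case ratio than leaving the target untransformed.

## A Proofs

**Conventions.** The risk is unchanged when $h$ is followed by an increasing affine map. Call $h$ *normalized* if $h(0)=0$ and $h(1)=1$ under A1, or if $h(Y)$ has mean $0$ and variance $1$ under A2. By monotonicity and $\min q>0$, normalized transforms are uniformly bounded on each compact subset of $(0,1)$.

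In a mixture of joint laws, the covariate always records the component, so $R_\delta(h,\cdot)$ is linear under mixing. To *complete* a sub-probability law with target density $f\le q$ is to add a component in which $Y$ has sub-density $q-f$ and is revealed by $X$.

Set $\varepsilon_0=\min(\min q,\,M-\max q)$. We often drop the index $n$. The positive constants $c,C$ do not depend on $n$.

**The constant $\gamma$.** Over $h\in C^1[0,1]$ with $h'>0$,
$$\inf_h\ N(h)^2\int_0^1 q^3/h'^2=\gamma.\tag{1}$$
Indeed, the integral equals $\int f^3$, where $f$ is the density of $h(Y)$. Under A1, Jensen's inequality gives (1), with equality at $h'=q$. Under A2 we use Moriguti's inequality for probability densities,
$$\Big(\int t^2f\Big)\Big(\int f^3\Big)\ge\frac3{4\pi^2}.\tag{2}$$
To check it, scale so that $\int t^2f=1$. The semicircle density $f_0=\frac1{2\pi}\sqrt{(4-t^2)_+}$ has variance $1$, and $\int f_0^2f\ge 3/(4\pi^2)=\int f_0^3$. Now integrate $f^3\ge3f_0^2f-2f_0^3$. The infimum in (1) is approached by the increasing maps that carry $q$ to $f_0$ conditioned on $[-2+\varepsilon,2-\varepsilon]$.

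**Upper bound for a fixed transform.** Suppose $\sigma^2/\delta\to\theta<\infty$, and fix $h\in\mathcal H$. Uniformly over $\mathcal P(M,\sigma)$ we have $m_h=h(\mu)+\frac12h''(\mu)v+O(\sigma^3)$. Since $h^{-1}$ has bounded second derivative,
$$\hat y-\mu=\tfrac12\kappa_h(\mu)v+\delta N(h)Z/h'(\mu)+O(\sigma^3+\delta^2Z^2).$$
This is the expansion of Anonymous (2027). The remainder is $o(\delta)$ in $L^2$, and the two main terms are orthogonal. Using $v\le\sigma^2$, and replacing $\mu$ by $Y$ through uniform continuity, we get
$$\limsup_n\ \delta^{-2}\sup_{P\in\mathcal P(M,\sigma)}R_\delta(h,P)\le F_\theta[h].\tag{3}$$

### A.1 Resolution bounds over all transforms

**Lemma 1.** *Let $Z$ be Gaussian and $\delta_n\to0$.*

*(a) Uniformly over $P\in\mathcal P(M,1)$, $R^*_\delta(P)\ge(\gamma/M^2-o(1))\delta^2$.*

*(b) Let $h_n\in\mathcal H$, $\sigma_n\to0$ and $P_n\in\mathcal P(M,\sigma_n)$. Let $W$ be either $Y$ or $\mu$, and suppose its density tends to $q$ locally uniformly on $(0,1)$. Then $\liminf\delta^{-2}\mathbb E(\hat y-W)^2\ge V(0)$.*

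*Proof.* Normalize $h$ and put $S=m_h$. Let $A$ be an event of probability $\alpha>0$ determined by $(X,Y)$. Suppose that on $A$ the variable $S$ lies in an interval $I$ of length $\lambda$, and that $\mathbb P(A,W\in dw)\le m\,dw$.

Condition on $A$. Write $\mathsf H$ for differential entropy and $D$ for the conditional mean of $(\hat y-W)^2$. The Gaussian maximum-entropy bound and data processing give
$$\log\frac\alpha m-\tfrac12\log(2\pi eD)\le \mathsf I(W;\hat y)\le\mathsf H(S+\delta Z)-\tfrac12\log(2\pi e\delta^2).$$
Cross-entropy against the density $e^{-\operatorname{dist}(t,I)/\sqrt\delta}/(\lambda+2\sqrt\delta)$ shows that $\mathsf H(S+\delta Z)\le\log(\lambda+2\sqrt\delta)+\sqrt\delta$. Hence
$$\mathbb E[(\hat y-W)^2\mathbf 1_A]\ge\frac{\delta^2e^{-2\sqrt\delta}\,\alpha^3}{m^2(\lambda+2\sqrt\delta)^2}.\tag{4}$$

(a) Take $W=\mu$ and $m=M$. Under A1, apply (4) with $\alpha=\lambda=1$. Under A2, partition $\mathbb R$ into intervals $I_j$ of length $\lambda=\delta^{1/4}$ and sum (4) over the events $\{S\in I_j\}$. The result is $(1-o(1))\delta^2M^{-2}\int f^3$, where $f$ is the histogram density of $S$. Since $\mathbb ES^2\le1$, we have $\int t^2f\le(1+\lambda)^2$, and (2) applies.

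(b) Pass to a subsequence attaining the lower limit. By Helly's theorem we may assume that the normalized $h_n$ converge pointwise on $(0,1)$ to a nondecreasing $h$. Its oscillation (A1), or the variance of $h(Y)$ (A2), is at most $1$.

Take a dyadic partition into intervals $I_i=[y_{i-1},y_i]$ and omit the two end intervals. On the event $\{y_{i-1}+2\sigma<W<y_i-2\sigma\}$ we have $S\in h_n(I_i)$. Summing (4) bounds the lower limit from below by
$$\sum_i\frac{(\int_{I_i}q)^3}{(\max_{I_i}q)^2\,(h(y_i)-h(y_{i-1}))^2}.$$
Refine the partition. Almost-everywhere differentiability of $h$ and Fatou's lemma give the lower bound $\int q/h'^2$.

Let $w_k=\min(h',k)+1/k$. The increments of a primitive of $\min(h',k)$ are dominated by those of $h$. A primitive of $w_k$ therefore has $N\le1+1/k$; under A2 this uses $\operatorname{Var}h(Y)=\frac12\mathbb E(h(Y)-h(Y'))^2$ for an independent copy $Y'$. Mollifying $w_k$ yields
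$$V(0)\le(1+1/k)^2\Big(\int q/h'^2+k^{-2}\Big).$$
Let $k\to\infty$. □

### A.2 Laws on which the oracle does best

**Lemma 2 (Combs).** *Let $0<\sigma_n\to0$ and $0<\bar\delta_n=o(\sigma_n)$. For large $n$ there are finite sets $\mathcal E_n\subset\mathcal P(M,\sigma_n)$, with uniform mixtures $\bar P_n$, such that the following hold.*

*(a) $R^*_\delta(P)\le(\gamma/M^2+o(1))\delta^2$, uniformly over $P\in\mathcal E_n$ and $\delta\le\bar\delta_n$.*

*(b) Under $\bar P_n$, the density $p_n$ of $\mu$ tends uniformly to $q$. The conditional law of $(Y-\mu)/\sigma_n$ given $X$ tends to the uniform law on $\{-1,1\}$ in expected Wasserstein-1 distance.*

*(c) Under $\bar P_n$, $X=(X',U)$ with $U$ uniform on $[0,1]$ and independent of $X'$. Given $X'$ and $U=u$, the law of $Y$ is $\nu_u=(1-u)\nu_0+u\nu_1$, where $\nu_0,\nu_1$ depend only on $X'$. For each fixed $u\in[0,1]$, the resulting joint law lies in $\mathcal P(M,\sigma_n)$. The means $\mu_u$ of $\nu_u$ satisfy $|\mu_1-\mu_0|\le\sigma_n$, and $|\mu_1-\mu_0|/\bar\delta_n\to\infty$ in probability.*

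*Proof.* Fix $h_0\in C^1[0,1]$ with $h_0'>0$, and fix $\eta>0$ with $M'=(1-2\eta)M>\max q$. Partition $[0,1]$ into finitely many intervals $I_j$ of length at most $\eta$, and put $d_j=\max_{I_j}q/M'\in(0,1)$. Choose a continuous $\chi$, compactly supported in the union of their interiors, such that $0\le\chi\le1-\eta$ and $p=\chi q$ has integral at least $1-2\eta$. Choose integers $k=k_n\to\infty$ so that $\ell=\sigma/(k+1)$ satisfies $\ell/\bar\delta\to\infty$.

*Construction.* There is one law for each phase $\omega\in\{0,\ell/k,\dots,(k-1)\ell/k\}$. Its cells are $[x,x+\ell)$ with $x\in\omega+\ell\mathbb Z$. For large $n$, whenever $p(x)>0$, the interval $[x-2\sigma,x+2\sigma]$ lies in a single $I_j$. Write $d=d_j$ and call $[x,x+d\ell]$ the *tooth* of the cell. For $t\in[0,1]$ set
$$y_1=x+d\ell t,\qquad y_2=x+\ell-(1-d)\ell t.$$
Define a law $\nu^{x,t}$ in two steps. First take $y_*=y_1$ with probability $d$, and $y_*=y_2$ otherwise. Then output $y_*\pm k\ell$, choosing the plus sign with probability $\frac12(1+(y_1-y_*)/(k\ell))$. The mean of $\nu^{x,t}$ is $y_1$.

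Select $x$ with probability $\ell p(x)$, and draw independent uniform $t,t',U\in[0,1]$. Reveal all four as covariates, and draw $Y$ from
$$\nu_U=(1-\eta U)\,\nu^{x,t}+\eta U\,\nu^{x,t'}.$$
Call this the noisy component. For uniform $t$, the point $y_*$ is uniform on the cell, and each sign has probability $\frac12+O(1/k)$. The target sub-density given $U=u$ thus tends uniformly to $p$, and it does not depend on $u$. Since $q-p\ge\eta\min q$, we can complete the law for large $n$. We include an independent $U$ in the added component too.

*Membership, (b) and (c).* In the noisy component,
$$\mu=x+d\ell\big((1-\eta U)t+\eta Ut'\big)$$
lies in the tooth, and $(k-1)\ell\le|Y-\mu|\le\sigma$. Given $x,t',U$, its density is at most $1/((1-\eta)d\ell)$. So, given $U=u$, the total density of $\mu$ is at most
$$\frac{\chi M'}{1-\eta}+(1-\chi)q+o(1)\le\frac{M'}{1-\eta}+o(1)<M.$$

Let $f$ be the density of $(1-\eta U)t+\eta Ut'$. It is a bounded mixture of trapezoids symmetric about $1/2$, so it has bounded variation. After averaging over phases, the noisy sub-density of $\mu$ at $y$ is the Riemann sum
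$$\sum_{x\in(\ell/k)\mathbb Z}\frac{p(x)}{kd}\,f\Big(\frac{y-x}{d\ell}\Big)=p(y)+o(1),$$
uniformly in $y$. The added component contributes $q-p+o(1)$. In the noisy component we also have $|\mu_1-\mu_0|=\eta d\ell|t-t'|$. Thus (b) and (c) hold, except that the two limits concerning conditional laws fail on the added component, whose mass is at most $2\eta+o(1)$.

*The oracle.* Let $s_j$ be the mean slope of $h_0$ on $I_j$, and put $\beta=\eta^{1/3}$. Define a piecewise linear $h$ by $h(0)=h_0(0)$, by $h'=1$ outside $[0,1]$, and on $I_j$ by
$$h'(y)=s_j\Big(\beta+\frac{1-\beta}{d_j}\,\mathbf 1\{y\in\omega+\ell\mathbb Z+[0,d_j\ell]\}\Big).$$
Its mollifications belong to $\mathcal H$ and converge uniformly, as do their inverses. Hence $R^*_\delta(P)\le R_\delta(h,P)$.

On $I_j$, the function $h(y)-s_jy$ is an $\ell$-periodic sawtooth with equal values at $y_1$ and $y_2$. It is therefore constant on the support of $\nu^{x,t}$, which gives $\int h\,d\nu^{x,t}=h(y_1)$. Since $h$ is affine on the tooth, $m_h=h(\mu)$ exactly.

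It follows that $|\hat y-\mu|\le C\delta|Z|$. Moreover $\hat y-\mu=\delta N(h)Z/h'(\mu)$ unless $\mu$ is within $C\delta|Z|$ of one of the $O(1/\ell)$ breakpoints. Given $Z$, that event has probability $O(\delta|Z|/\ell)$. So, uniformly in $\omega$ and $\delta\le\bar\delta$,
$$\frac{R_\delta(h,P)}{\delta^2}\le N(h)^2\Big[\sum_j\frac{d_j^2\int_{I_j}q}{(1-\beta)^2s_j^2}+\frac{2\eta}{\beta^2\min h_0'^2}\Big]+o(1).$$
As $n\to\infty$, $h$ tends uniformly on $[0,1]$ to the linear interpolant of $h_0$. Letting next $\eta\to0$, the right side tends to $M^{-2}N(h_0)^2\int q^3/h_0'^2$. By (1), this can be made arbitrarily close to $\gamma/M^2$. A diagonal choice, with $h_0$ and $\eta\to0$ varying sufficiently slowly with $n$, gives (a)–(c) together. □

### A.3 Competitive transforms are close to regular ones

Consider the probability densities $g_1=\frac12\mathbf 1_{[-1,1]}$ and $g_2(t)=\frac32(1-|t|)_+^2$. As distributions, $g_2''=6(g_1-\text{unit mass at }0)$. Define $Q_n^i$ by drawing $X$ with sub-density $\varepsilon_0$ on $[\sigma,1-\sigma]$, setting $Y=X+\sigma\xi$ with independent $\xi\sim g_i$, and completing the law. Then $Q_n^i\in\mathcal P(M,\sigma_n)$.

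**Lemma 3 (Rigidity).** *Let $\sigma_n\to0$ and $\delta_n=O(\sigma_n^2)$. Suppose that normalized $h_n\in\mathcal H$ satisfy $R_\delta(h_n,Q_n^i)=O(\delta^2)$ for $i=1,2$. Put $J_n=[9\sigma,1-9\sigma]$. For large $n$ there are functions $G_n$ in the Sobolev space $H^2(0,1)$ with*
$$c\le G_n'\le C,\qquad\|G_n''\|_2\le C\delta/\sigma^2,\qquad\|h_n-G_n\|_{L^2(J_n)}\le C\delta,\qquad\sup_{J_n}|h_n-G_n|\le C\sigma.$$

*Proof.* Write $h=h_n$, $H_i(x)=\int h(x+\sigma t)g_i(t)\,dt$ and $b_i(x)=h^{-1}(H_i(x))-x$. Then $|b_i|\le\sigma$. Each sign of $Z$ has positive probability, and when $Z$ has the sign of $b_i(x)$ the prediction error is at least $|b_i(x)|$. Therefore $\int_\sigma^{1-\sigma}b_i^2\le C\delta^2$.

The map $x+b_i(x)$ is increasing. A value $b_i(x)$ at $x\in[2\sigma,1-2\sigma]$ thus forces a contribution of at least $|b_i(x)|^3/3$ to this integral. Hence $|b_i|\le C\delta^{2/3}=o(\sigma)$ there. Inverting the map gives, on $[3\sigma,1-3\sigma]$,
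$$h(y)=H_i(y+a_i(y)),\qquad |a_i|\le\sigma/4,\qquad\int a_i^2\le C\delta^2.\tag{5}$$
The last bound follows by substitution, since $\int a_i^2\,dy=\int b_i^2(1+b_i')\,dx$ and the boundary terms $b_i^3/3$ are $O(\delta^2)$.

We have $H_1'(x)=(h(x+\sigma)-h(x-\sigma))/(2\sigma)$. For $x\in[4\sigma,1-4\sigma]$, equation (5) therefore gives
$$\frac1{2\sigma}\int_{x-\sigma/2}^{x+\sigma/2}H_1'\ \le\ H_1'(x)\ \le\ \frac1{2\sigma}\int_{x-2\sigma}^{x+2\sigma}H_1'.$$
Apply the left inequality seven times. The sevenfold convolution of $\mathbf 1_{[-1/2,1/2]}$ has a positive minimum on $[-3,3]$, so $H_1'(x)\ge c\sigma^{-1}\int_{x-3\sigma}^{x+3\sigma}H_1'$ on $[7\sigma,1-7\sigma]$. Together with the right inequality, this yields
$$cH_1'(y)\le H_1'(x)\le CH_1'(y)\qquad\text{for }y\in[8\sigma,1-8\sigma],\ |x-y|\le\sigma.$$
For such $y$, equation (5) now gives
$$|H_2''(y)|=6\sigma^{-2}|H_1(y)-h(y)|\le C\sigma^{-2}|a_1(y)|H_1'(y)$$
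and
$$H_2'(y)\ge\frac{3}{8\sigma}\big(h(y+\tfrac\sigma2)-h(y-\tfrac\sigma2)\big)\ge\frac3{8\sigma}\big(H_1(y+\tfrac\sigma4)-H_1(y-\tfrac\sigma4)\big)\ge cH_1'(y).$$
Consequently $\|(\log H_2')'\|_2\le C\delta/\sigma^2=O(1)$ on $[8\sigma,1-8\sigma]$, and $\log H_2'$ has bounded oscillation there.

Normalization and the mean value theorem show that $H_2'\le C$ at some point of $[\frac13,\frac23]$. For a lower bound, fix $z_0>0$ with $\mathbb P(Z\ge z_0)>0$. The risk on $Q_n^2$ gives
$$\int_{1/3}^{2/3}\big(h^{-1}(H_2(x)+\delta z_0)-x\big)_+^2dx\le C\delta^2.$$
By Chebyshev's inequality and (5), for a large fixed $K$ there is $x\in[\frac13,\frac23]$ with both $h^{-1}(H_2(x)+\delta z_0)\le x+K\delta$ and $a_2(x+K\delta)\le K\delta$. Then $H_2(x)+\delta z_0\le H_2(x+2K\delta)$, so $H_2'\ge z_0/(2K)$ at some point.

Thus $c\le H_2'\le C$ throughout $[8\sigma,1-8\sigma]$. Let $G_n$ equal $H_2$ on this interval, and extend it by tangent lines. By (5), $|h-G_n|\le C|a_2|$ on $J_n$, which gives the remaining claims. □

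### A.4 Oscillations do not help on the mixture

**Lemma 4.** *Let $\bar P_n$ be as in Lemma 2, with $\delta_n\le\bar\delta_n$ and $\sigma_n^2/\delta_n\to\theta\in(0,\infty]$. If $h_n$ satisfies the hypotheses of Lemma 3, then $\liminf\delta^{-2}R_\delta(h_n,\bar P_n)\ge V(\theta)$.*

*Proof.* Pass to a subsequence attaining the lower limit. By Lemma 3 we may also assume that $G_n\to G$ in $C^1[0,1]$ and weakly in $H^2$, and that $(\sigma^2/\delta)G_n''\rightharpoonup\zeta$ in $L^2$. Then $G'\ge c$. Since $h_n\to G$ on $(0,1)$, we have $N(G)\le1$. If $\theta<\infty$, then $\zeta=\theta G''$. If $\theta=\infty$, then $G$ is affine.

Write $h=h_n$ and $e=(h-G_n)\mathbf 1_{J_n}$. We work on the event $\{\mu_0\in[11\sigma,1-11\sigma]\}$, whose probability tends to one. The variables $T_u$, $T$ and $B_n$ below are set to zero off this event. Define
$$T_u=\delta^{-1}\Big(\int h\,d\nu_u-h(\mu_u)\Big),\qquad T=\int_0^1T_u\,du.$$
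Split $T_u=T_u^G+T_u^e$ according to $h=G_n+e$. Both parts are bounded in $L^2$, uniformly in $u$ and $n$. For $T^e_u$, this follows from $\|e\|_2\le C\delta$ and the bounded densities of $Y$ and $\mu_u$. For $T^G_u$, it follows from $\|G_n''\|_2\le C\delta/\sigma^2$ and
$$|T_u^G|\le\frac\sigma\delta\int_{\mu_u-\sigma}^{\mu_u+\sigma}|G_n''|.$$

*Step 1: the local mean of $T$.* We claim that, for continuous $\varphi$ with compact support in $(0,1)$,
$$\mathbb E[\varphi(\mu_0)T]\to\tfrac12\int\varphi q\zeta.\tag{6}$$
The left side equals $\mathbb E[\varphi(\mu_0)T_U]$. By the $L^2$ bounds and uniform continuity of $\varphi$, the contribution of $e$ is
$$\delta^{-1}\mathbb E[\varphi(Y)e(Y)-\varphi(\mu)e(\mu)]+o(1)=\delta^{-1}\int\varphi e\,(q-p_n)+o(1)\to0.$$

For the other part, put $\xi=(Y-\mu)/\sigma$ and
$$K_X(s)=\mathbb E\big[|\xi-s|\,\mathbf 1\{s\text{ lies between }0\text{ and }\xi\}\mid X\big].$$
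By Taylor's formula with integral remainder, the contribution of $G_n$ is
$$\frac{\sigma^2}\delta\int G_n''\,\rho_n+o(1),\qquad\rho_n(t)=\mathbb E\Big[\frac{\varphi(\mu)}\sigma K_X\Big(\frac{t-\mu}\sigma\Big)\Big].$$
Since $0\le K_X\le\mathbf 1_{[-1,1]}$, we have $|\rho_n|\le2M\|\varphi\|_\infty$. By Lemma 2(b), $K_X$ tends in expected $L^1$ distance to $\frac12(1-|s|)_+$, which has integral $\frac12$. Hence $\rho_n\to\frac12\varphi q$ in $L^1$, and therefore in $L^2$. This proves (6).

*Step 2: inversion.* Fix $z\in\mathbb R$, and set
$$s_u=\int h\,d\nu_u+\delta z,\qquad\hat y_u=h^{-1}(s_u),\qquad B_n=\delta^{-1}\int_0^1(\hat y_u-\mu_u)\,du.$$
Let $i\in\{0,1\}$ and fix $K>0$. For large $n$, the event $\hat y_i>\mu_i+K\delta$ implies
$$T_i+z\ge cK+\delta^{-1}\big(e(\mu_i+K\delta)-e(\mu_i)\big).$$
The random terms have $L^2$ bounds independent of $K$. The same argument applies on the other side, so $\hat y_i-\mu_i=O_{\mathbb P}(\delta)$. It follows that
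$$D_i:=\int_{h(\mu_i)}^{s_i}\big(h^{-1}(s)-\mu_i\big)\,ds$$
satisfies $|D_i|\le\delta|T_i+z|\,|\hat y_i-\mu_i|=O_{\mathbb P}(\delta^2)$.

The formula for the integral of an inverse function reads
$$\int_{s_0}^{s_1}h^{-1}=\mu_1s_1-\mu_0s_0-\int_{\mu_0}^{\mu_1}h+D_1-D_0.$$
Both $s_u$ and $\mu_u$ are affine in $u$. Subtracting $(s_1-s_0)(\mu_0+\mu_1)/2$ therefore gives the exact identity
$$(s_1-s_0)\,\delta B_n=(\mu_1-\mu_0)\,\delta(T+z)+D_1-D_0.$$
By Lemma 2(c), $|\mu_1-\mu_0|/\delta\to\infty$ in probability. Hence
$$s_1-s_0=G_n(\mu_1)-G_n(\mu_0)+O_{\mathbb P}(\delta)=(\mu_1-\mu_0)\big(G'(\mu_0)+o_{\mathbb P}(1)\big),$$
and so
$$B_n=\frac{T+z}{G'(\mu_0)}+o_{\mathbb P}(1).\tag{7}$$

*Step 3: the lower limit.* Along any subsequence on which $\mathbb EB_n^2$ is bounded, the error in (7) is bounded in $L^2$ and thus tends to zero in $L^1$. Use $B_n^2\ge2B_n\varphi(\mu_0)-\varphi(\mu_0)^2$, apply (6) to $\varphi/G'$, and take the supremum over $\varphi$. This gives
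$$\liminf\mathbb EB_n^2\ge\int q\,\frac{(\zeta/2+z)^2}{G'^2}.$$
By Jensen's inequality in $U$, the risk conditional on $Z=z$ is at least $\delta^2\mathbb EB_n^2$. Fatou's lemma in $z$ yields
$$\liminf\delta^{-2}R_\delta(h_n,\bar P_n)\ge\int q\,\frac{\zeta^2/4+1}{G'^2}.$$

If $\theta<\infty$, the right side is at least $F_\theta[G]$, because $N(G)\le1$. Smooth approximation of $G$ in $H^2$ shows that $F_\theta[G]\ge V(\theta)$. If $\theta=\infty$, then $G'$ is a constant at most $1/N(\mathrm{id})$, so the right side is at least $V(\infty)$. □

### A.5 The main results

**Theorem 1(ii) and (iii).** For the upper bound in (ii), divide (3) by the bound of Lemma 1(a) and take the infimum over $h$. When $\theta=\infty$, use the exact risk of the identity in place of (3).

For the lower bounds we may assume $\sigma_n\to0$. This is automatic when $\theta<\infty$. Otherwise replace $\sigma_n$ by $\min(\sigma_n,\delta_n^{1/3})$, which only shrinks the class. Apply Lemma 2 with $\bar\delta_n=\delta_n$. For every $\lambda>0$,
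$$\liminf_n\ \delta^{-2}\inf_{h\in\mathcal H}\Big[R_\delta(h,\bar P_n)+\lambda R_\delta(h,Q_n^1)+\lambda R_\delta(h,Q_n^2)\Big]\ge V(\theta).\tag{8}$$
For $\theta=0$ and Gaussian $Z$, this is Lemma 1(b) with $W=\mu$. For $\theta>0$ and any $Z$, comparison with the identity shows that near-minimizers have risk $O(\delta^2)$ on both $Q_n^i$, so Lemma 4 applies.

By averaging over $h$, inequality (8) also holds for rules. Suppose a rule has ratio at most $t_n$ on each law of $\mathcal F_n=\mathcal E_n\cup\{Q_n^1,Q_n^2\}$. Lemma 2(a) and $R^*_\delta\le\delta^2$ give
$$V(\theta)-o(1)\le t_n\big(\gamma/M^2+o(1)+2\lambda\big).$$
Let $n\to\infty$ and then $\lambda\to0$. □

**Theorem 2.** Build $\mathcal F_n$ with $\sigma_n=1/n$ and $\bar\delta_n=n^{-3}$. For large $n$ it lies in $\mathcal P(M,\sigma)$. The preceding argument applies, with $\theta=\infty$, to every sequence $\delta_n\le\bar\delta_n$. If each such $\mathcal F_n$ violated the claimed inequality for some rule and some $\delta_n\le\bar\delta_n$, that argument would give a contradiction. So one of them works, with $\delta_0=\bar\delta_n$. □

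**Corollary 1.** The identity gives the upper bound. Suppose a rule has regret at most $t_n\delta_n^2$ on every law. Apply (8) with $\sigma_n=\delta_n^{1/3}$ and any fixed $M>\max q$:
$$V(\infty)-o(1)\le t_n+\gamma/M^2+2\lambda(t_n+1).$$
Let $n\to\infty$, then $\lambda\to0$ and $M\to\infty$. □

**Theorem 1(i), sufficiency.** Let $\sigma=o(\delta)$. We have $\|\hat y-\mu\|_2\ge\|\hat y-Y\|_2-\sigma$. Lemma 1(b) with $W=Y$ therefore gives $R^*_\delta(P)\ge(V(0)-o(1))\delta^2$ uniformly over the class. Since $V(0)>0$ by (1), the upper bound (3) with $\theta=0$ shows that $\mathcal C_n\to1$. □

**Theorem 1(i), necessity.** Pass to a subsequence with $\sigma\ge\ell:=\alpha\delta$ for a fixed $\alpha>0$. For $\omega\in\{0,\ell/2\}$ write
$$\mathrm c(y)=\cos\frac{2\pi(y-\omega)}\ell,\qquad \mathrm s(y)=\sin\frac{2\pi(y-\omega)}\ell.$$

*Two laws.* Consider the cells $[x,x+\ell]\subset[0,1]$ with $x\in\omega+\ell\mathbb Z$. In each cell, the negative part $\mathrm c_-$ is supported on the middle half and the positive part $\mathrm c_+$ on the two outer quarters. Draw $X$ with sub-density $\varepsilon_0\mathrm c_-$ on these cells. Draw $Y$ from the mixture of the two normalized outer pieces of $\mathrm c_+$ in the same cell that has mean $X$. By symmetry, $Y$ has sub-density $\varepsilon_0\mathrm c_+$ on the cells.

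Completion gives a law $P_\omega\in\mathcal P(M,\sigma)$ under which $\mu$ has density $q-\varepsilon_0\mathrm c$ on $[\ell,1-\ell]$. Under the equal mixture of the two laws, that density is $q$ on $[\ell,1-\ell]$. By Lemma 1(b), every rule has risk at least $(V(0)-o(1))\delta^2$ on one of them. It remains to show that the oracle gains a fixed amount on both.

*The oracle.* Fix $h_0\in\mathcal H$, affine on each of two outer half-lines, with $F_0[h_0]\le V(0)+1$. Put $a=N(h_0)/h_0'$. For $0<\beta<1/(4\pi)$ define $\psi$ by $\psi^{-1}(y)=y+\beta\ell\,\mathrm s(y)$, and take $h=h_0\circ\psi\in\mathcal H$. Then $N(h)\to N(h_0)$ and $\psi(y)=y-\beta\ell\,\mathrm s(y)+O(\beta^2\ell)$.

Expanding $h_0$ and its inverse gives $\psi(\hat y)=\mathbb E[\psi(Y)\mid X]+\delta a(\mu)Z+o(\delta)$ in $L^2$. Applying $\psi^{-1}$, we obtain
$$\frac{\hat y-\mu}\delta=a(\mu)Z+\alpha\beta\Big(\mathrm s\big(\mu+\delta a(\mu)Z\big)-\mathbb E[\mathrm s(Y)\mid X]\Big)+O(\beta^2)+o(1)$$
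in $L^2$, where the constant in $O(\beta^2)$ depends only on $\alpha$. Gaussian integration by parts gives
$$\mathbb E\big[Z\,\mathrm s(\mu+\delta a(\mu)Z)\mid X\big]=\frac{2\pi a(\mu)}\alpha\,e^{-2\pi^2a(\mu)^2/\alpha^2}\,\mathrm c(\mu).$$
Square the expansion and use the density of $\mu$ together with the Riemann–Lebesgue lemma:
$$\limsup_n\frac{R_\delta(h,P_\omega)}{\delta^2}\le F_0[h_0]-2\pi\varepsilon_0\beta\int_0^1a^2e^{-2\pi^2a^2/\alpha^2}+C\beta^2.$$
The constant $C$ does not depend on $h_0$, because $\int qa^2\le V(0)+1$.

The integral in the display has a positive lower bound that is also independent of $h_0$. Indeed, $\int_0^1a^2$ is uniformly bounded. So is $\int_{1/4}^{3/4}1/a$, which is an increment of the normalized version of $h_0$. By Markov's inequality, $a$ lies in a fixed compact subinterval of $(0,\infty)$ on a set of measure at least $1/4$.

A small fixed $\beta$ therefore makes the right side at most $F_0[h_0]-c$, with $c>0$ independent of $h_0$. Letting $F_0[h_0]\downarrow V(0)$ gives $\limsup\delta^{-2}R^*_\delta(P_\omega)\le V(0)-c$ for both phases. Hence $\liminf\mathcal C_n>1$ along the subsequence. □
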